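# A penalized inertial CGP-based algorithm for constrained monotone equations without a solvability assumption, with sharp worst-case residual bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Xia and Li for their inertial hybrid conjugate gradient projection (CGP) algorithm assumes that $G(x)=0$ has a solution in the feasible set $\mathcal D$. We remove this assumption by applying their iteration to penalized equations. Let $G$ be continuous and monotone on $\mathbb R^n$, and let $\mathcal D$ be nonempty, closed and convex. (i) Our iterates converge unless $\inf_{\mathcal D}\|G\|$ is zero and unattained, and the limit is a solution whenever one exists. (ii) Suppose that $G$ is $L$-Lipschitz and some feasible point within distance $R$ of the start has residual at most $\nu$. Up to a factor arbitrarily close to one, we reach the residual $2\sqrt{LR\nu}+3\nu$ with polynomially many evaluations, independently of $n$. On $r$-strongly convex sets we reach $\frac32(Lr\nu^2)^{1/3}+\nu$. (iii) As $\nu\to0$, no algorithm lowers the constant $2$ on a half-space, or $\frac32$ on a ball, without exponentially many evaluations in $n$. (iv) In the Lipschitz case, dividing the first bound by $q\ge1$, up to $O(\nu)$, has worst-case randomized evaluation cost $q^{n-1}$, up to a factor $O(n^3\log(2+LR/\nu))$.

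**Keywords:** nonlinear monotone equations; conjugate gradient projection method; inconsistent systems; global convergence; evaluation complexity

**Mathematics Subject Classification:** 65K05, 90C56, 90C60

## 1. Introduction

This paper concerns the constrained system

$$G(x)=0,\quad x\in\mathcal D, \tag{1.1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is continuous and $\mathcal D\subseteq\mathbb R^n$ is nonempty, closed and convex. Its solution set is denoted by $\mathcal D_*$.

Derivative-free projection methods for (1.1) descend from the hyperplane technique of Solodov and Svaiter [2], which Wang et al. [3] adapted to convex constraints. Xia and Li [1] combined it with inertia, a hybrid conjugate coefficient and a restart. Their main theorem states that the resulting IHCGPB algorithm converges to a solution if $G$ is monotone and $\mathcal D_*\neq\emptyset$. Liu et al. [4] and Jiang and Huang [5] treat pseudo-monotone maps, and Hamiss et al. [6] study spectral variants without Lipschitz continuity. For Lipschitz variational inequalities, Anagnostides et al. [7] obtain polynomial running time under the Minty condition.

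As far as we know, the convergence theorems for CGP methods all assume $\mathcal D_*\ne\emptyset$. An arbitrarily small error in the data can destroy this property. One then wants a feasible point whose residual is comparable with $\inf_{\mathcal D}\|G\|$, but $\|G\|$ is not convex in general.

The closest work on inconsistent problems is of two kinds. Without constraints, the smallest residual of a nonexpansive fixed-point problem can be approached, as shown by Pazy [8] and, with optimal rates, by Park and Ryu [9]. For structured problems, Bauschke et al. [10] introduce a perturbed "normal problem", and Combettes and Woodstock [11] relax inconsistent equations to a variational inequality. We know of no earlier result that determines how small a feasible residual can be reached efficiently for a general monotone map. Our contributions are as follows.

♦ We prove convergence without solvability. On a bounded set, one run of IHCGPB on a penalized equation suffices (Theorem 1). A version that needs no problem constants covers unbounded sets, except when the infimum of the residual is zero and unattained (Theorem 2). If $\mathcal D_*\ne\emptyset$, both converge to a solution, as in [1].

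♦ We bound the limiting residual for every continuous monotone $G$. On a half-space, no algorithm with subexponentially many evaluations improves the bound by more than an absolute factor, for any concave modulus of continuity and small $\nu$. For Lipschitz maps, the leading constants are exact on half-spaces and on balls (Theorem 3).

♦ For Lipschitz maps, we determine the worst-case cost of going below the general bound, including the base and the exponent of its exponential growth (Theorems 3 and 4).

Several tools are classical: penalization [12], Tikhonov regularization [13], Minty's parametrization [14], and lower bounds by a hidden perturbation [15]. The square root arises as in the Brøndsted–Rockafellar estimate [16]. Placing anchors near an enclosing sphere is inspired by Dudley's approximation of convex sets [17].

## 2. Motivation and algorithm

We translate the starting point so that $x_0=0\in\mathcal D$. We write $P$ for the projection onto $\mathcal D$ and $B_R$ for the closed ball of radius $R$ about $0$.

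The usual substitute for an unsolvable problem (1.1) is the variational inequality $G(x)^T(u-x)\ge0$ for all $u\in\mathcal D$. It can be a poor one. Take

$$G(\xi,y)=(\nu-y,\ \xi),\qquad \mathcal D=[-1,1]\times\{0\},\qquad \nu>0 .$$

This map is monotone and $\|G(0,0)\|=\nu$. Yet the only solution of the variational inequality is $(-1,0)$, whose residual exceeds $1$ however small $\nu$ is.

We therefore allow the computed point to leave $\mathcal D$ and project it afterwards. For $\mu>0$, $\lambda\ge0$ and an anchor $a\in\mathbb R^n$, put

$$H(z)=G(z)+\mu(z-Pz)+\lambda(z-a). \tag{2.1}$$

The map $Q=I-P$ is firmly nonexpansive:

$$(Qz-Qz')^T(z-z')\ge\|Qz-Qz'\|^2. \tag{2.2}$$

Hence $H$ is monotone whenever $G$ is. If also $\lambda>0$, then $H$ is $\lambda$-strongly monotone. It then has a unique zero $z$, and

$$\|w-z\|\le\|H(w)\|/\lambda\quad\text{for all }w\in\mathbb R^n. \tag{2.3}$$

Until Subsection 4.2 we take $a=0$ and write $H_{\mu,\lambda}$ and $z_{\mu,\lambda}$.

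We recall the IHCGPB iteration of [1] for an unconstrained equation $H(w)=0$. It forms $y_j=w_j+\tau_j(w_j-w_{j-1})$, where $w_{-1}=w_0$, $0\le\tau_j\le\tau<1$ and $\tau_j\|w_j-w_{j-1}\|^2\le j^{-2}$ for $j\ge1$. Its hybrid conjugate gradient direction satisfies

$$H(y_j)^Td_j\le-c_1\|H(y_j)\|^2,\qquad c_1\|H(y_j)\|\le\|d_j\|\le c_2\|H(y_j)\| \tag{2.4}$$

with constants $c_1,c_2>0$. These are Lemmas 1 and 5 of [1], with $\zeta$ read as $|\zeta|$ and the minimum in Lemma 5 read as a maximum. The step $\alpha_j$ is the largest of the numbers $\varsigma\rho^i$, $i\geq 0$, for which $v_j=y_j+\alpha_jd_j$ satisfies

$$-H(v_j)^Td_j\ge\sigma\alpha_jM_j\|d_j\|^2,$$

where $M_j$ is $\|H(v_j)\|$ clipped to $[\kappa_1,\kappa_2]$. Finally, for a fixed $\gamma\in(0,2)$,

$$w_{j+1}=y_j-\gamma\frac{H(v_j)^T(y_j-v_j)}{\|H(v_j)\|^2}H(v_j).$$

---

**Algorithm 1** Penalized IHCGPB algorithm

**Step 0.** Choose $\mu>0$ and set $w_0=0$.

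**Step 1.** Generate $w_1,w_2,\dots$ by applying IHCGPB to $H_{\mu,0}(w)=0$ on $\mathbb R^n$, with zero stopping tolerance. If it meets an exact zero, keep all later iterates equal to that point.

**Step 2.** Report $x_j=Pw_j$.

---

The best value of $\mu$ depends on the problem, and unbounded sets call for $\lambda>0$. The second algorithm searches for both parameters on the grids

$$\Gamma_k=\{k^{-1}(1+1/k)^i: i=0,1,\dots\}\cap(0,2k].$$

---

**Algorithm 2** Penalized IHCGPB algorithm with parameter search

**Step 0.** Choose $\theta\in(0,1)$. Set $x_0=0$ and $k=1$.

**Step 1.** For each $(\mu,\lambda)\in\Gamma_k\times\Gamma_k$, run IHCGPB on $H_{\mu,\lambda}$ from $0$ until it evaluates a point $w$ with $\|H_{\mu,\lambda}(w)\|\le\lambda/k$. Record $Pw$ as a candidate.

**Step 2.** Let $\hat x_k$ be a candidate of smallest residual.

**Step 3.** If $\|G(\hat x_k)\|\le\theta\|G(x_{k-1})\|$, accept $x_k=\hat x_k$. Otherwise set $x_k=x_{k-1}$. Increase $k$ and return to Step 1.

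---

**Remark 1.** *An evaluation of $H$ costs one evaluation of $G$ and one projection. Both algorithms store a fixed number of vectors, since the candidates can be compared as they appear.*

## 3. Theoretical analysis of the proposed algorithms

The theorem of [1] rests on two hypotheses.

**Assumption A1:** $\mathcal D_*\neq\emptyset$.

**Assumption A2:** $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

We assume A2 throughout, and A1 only where stated. For $\nu,R>0$, we say that (1.1) is *$(\nu,R)$-solvable* if some $u\in\mathcal D\cap B_R$ has $\|G(u)\|\le\nu$. Every problem is $(\nu,R)$-solvable for some pair. Continuity is measured by

$$\omega_\varrho(s)=\sup\{\|G(z)-G(x)\|:\ x\in\mathcal D\cap B_\varrho,\ \|z-x\|\le s\},$$

which is finite and tends to $0$ as $s\to0$. For bounded $\mathcal D$, we write $\omega$ for the supremum over all $x\in\mathcal D$, and $\Delta$ for the diameter of $\mathcal D$.

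**Lemma 1.** *Let $H$ be continuous and monotone, with a zero $z_*$. Then IHCGPB converges to a zero of $H$, or stops at one. If $H$ is $\ell$-Lipschitz and $0<\epsilon\le1$, it finds a point with $\|H\|\le\epsilon$ within*

$$C(1+\ell)^7(1+\|w_0-z_*\|^2)\,\epsilon^{-2}$$

*evaluations, where $C$ depends only on the parameters of IHCGPB.*

*Proof.* The first claim is Theorem 1 of [1]. Below, $C$ and $c$ are positive constants depending only on the parameters. The summation in the proof of Lemma 6 of [1] gives

$$\sum_j\frac{\alpha_j^4\|d_j\|^4}{\|H(v_j)\|^2}\le C(1+\|w_0-z_*\|^2).$$

By (2.4), $-H(y_j+\alpha d_j)^Td_j\ge(c_1c_2^{-2}-\ell\alpha)\|d_j\|^2$. So every trial step $\alpha\le c_1c_2^{-2}/(\ell+\sigma\kappa_2)$ is accepted. Thus $\alpha_j\ge c/(1+\ell)$, and an iteration uses at most $C(1+\ell)$ evaluations. Moreover, $\|H(v_j)\|\le(1+\ell\varsigma c_2)\|H(y_j)\|$. Substituting these bounds yields

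$$\sum_j\|H(y_j)\|^2\le C(1+\ell)^6(1+\|w_0-z_*\|^2),$$

and the count follows. □

The next lemma compares a zero of (2.1) with an arbitrary feasible point.

**Lemma 2.** *Let $z$ be a zero of (2.1), and put $x=Pz$ and $t=\|z-x\|$. For every $u\in\mathcal D$, we have $(z-x)^T(z-u)\ge t^2$ and*

$$\mu(z-x)^T(z-u)+\lambda\|z-u\|^2\le\|G(u)+\lambda(u-a)\|\,\|z-u\|. \tag{3.1}$$

*Furthermore,*

$$\|G(x)\|\le\|G(x)-G(z)\|+\mu t+\lambda\|z-a\|. \tag{3.2}$$

*If $a=0$ and $u\in\mathcal D_*$, then $z\in\mathcal D_*$ when $\lambda=0$, and $\|z\|\le\|u\|$ when $\lambda>0$.*

*Proof.* The first inequality follows from $(z-x)^T(x-u)\ge0$. The identity $G(z)=-\mu(z-x)-\lambda(z-a)$ gives (3.2). Inserted into A2, it also gives

$$\mu(z-x)^T(z-u)+\lambda(z-a)^T(z-u)+G(u)^T(z-u)\le0.$$

Writing $z-a=(z-u)+(u-a)$ proves (3.1).

If $a=0$ and $G(u)=0$, the last display implies $\mu t^2+\lambda z^T(z-u)\le0$. For $\lambda=0$ this forces $t=0$, so $z\in\mathcal D$ and $G(z)=0$. For $\lambda>0$ it gives $\|z\|^2\le z^Tu$. □

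**Lemma 3.** *Let (1.1) be $(\nu,R)$-solvable. Then $\|z_{\mu,\lambda}\|\le2R+\nu/\lambda$ for all $\mu,\lambda>0$. If $s>0$, $\lambda=\nu/R$ and $\mu=\nu R/s^2$, then*

$$\|G(Pz_{\mu,\lambda})\|\le\omega_{3R}(s)+\frac{\nu R}{s}+3\nu .$$

*Proof.* Put $z=z_{\mu,\lambda}$ and $p=\nu+\lambda R$. By Lemma 2,

$$\mu t^2+\lambda\|z-u\|^2\le p\|z-u\|.$$

Hence $\|z-u\|\le p/\lambda$, which is the first claim, and $\mu t^2\le p^2/(4\lambda)$. For the stated parameters, these bounds read $\|z\|\le3R$ and $t\le s$. Since $P0=0$, also $\|Pz\|\le3R$. Now apply (3.2). □

The shape of a bounded set $\mathcal D$ enters through

$$\chi(s)=\sup\left\{\frac{\|z-u\|}{e^T(z-u)}:\ u\in\mathcal D,\ \|z-Pz\|\ge s,\ e=\frac{z-Pz}{\|z-Pz\|}\right\}.$$

A bounded set $\mathcal D$ is *$r$-strongly convex* if $e^T(x-u)\ge\|x-u\|^2/(2r)$ for all $x,u\in\mathcal D$ and every unit outer normal $e$ at $x$. Balls of radius $r$ are examples, and every such set has $\Delta\le2r$.

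**Lemma 4.** *Let $\mathcal D$ be bounded and $s>0$. Then $\chi(s)\le1+\Delta/s$, and $\chi(s)\le1+\sqrt{r/(2s)}$ if $\mathcal D$ is $r$-strongly convex. Suppose that $\min_{\mathcal D}\|G\|\le\nu$, $\lambda\ge0$ and $\mu s\ge(\nu+\lambda\Delta)\chi(s)$. Then every zero $z$ of $H_{\mu,\lambda}$ satisfies*

$$\|G(Pz)\|\le\omega(s)+\mu s+\lambda(\Delta+s).$$

*Proof.* In the definition of $\chi$, put $t=\|z-Pz\|\geq s$ and $d=\|Pz-u\|$. The numerator is at most $t+d$ and the denominator is at least $t$, which gives the first bound. In the strongly convex case the denominator is at least $t+d^2/(2r)$. The ratio is then at most

$$1+\frac{d}{s+d^2/(2r)}\le1+\sqrt{\frac r{2s}}.$$

Now let $z$ be a zero, and let $u$ minimize $\|G\|$ on $\mathcal D$. If $t>s$, then (3.1) gives $\mu t\le(\nu+\lambda\Delta)\chi(s)\le\mu s$, a contradiction. Hence $t\le s$ and $\|z\|\le\Delta+s$. Inequality (3.2) completes the proof. □

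**Theorem 1.** *Suppose that A2 holds, and that $\mathcal D$ is bounded or A1 holds. Then the sequence $\{x_j\}$ of Algorithm 1 converges to a point $\bar x\in\mathcal D$. Under A1, $\bar x\in\mathcal D_*$.*

*If $\mathcal D$ is bounded and $\nu=\min_{\mathcal D}\|G\|$, then*

$$\|G(\bar x)\|\le\omega(s)+\mu s\quad\text{for every }s>0\text{ with }\mu s\ge\nu\chi(s).$$

*If, in addition, $G$ is $L$-Lipschitz, then $\mu=L$ gives $\|G(\bar x)\|\le2\sqrt{L\Delta\nu}+2\nu$. If also $\mathcal D$ is $r$-strongly convex, then $\mu=2L$ gives $\|G(\bar x)\|\le\frac32(Lr\nu^2)^{1/3}+\frac32\nu$.*

*Proof.* Under A1, every solution of (1.1) is a zero of $H_{\mu,0}$. If $\mathcal D$ is bounded, then

$$H_{\mu,0}(z)^Tz\ge G(0)^Tz+\mu\|z\|(\|z\|-\Delta)>0$$

for large $\|z\|$, so Brouwer's theorem provides a zero. By Lemma 1, $w_j$ converges to a zero $\bar z$, and $x_j\to\bar x=P\bar z$. Lemma 2 gives the claim under A1, and Lemma 4 with $\lambda=0$ gives the general bound.

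For the last two bounds we may assume $\nu>0$, since otherwise A1 holds. When $\mu=L$, take $s=\sqrt{\nu\Delta/L}+\nu/L$. Then $Ls\ge\nu(1+\Delta/s)$, and the residual is at most $2Ls$. When $\mu=2L$, put

$$s_1=\left(\frac{r\nu^2}{8L^2}\right)^{1/3},\qquad\text{so that}\qquad 2Ls_1=\nu\sqrt{\frac r{2s_1}}=(Lr\nu^2)^{1/3}. \tag{3.3}$$

Then $s=s_1+\nu/(2L)$ is admissible, and the residual is at most $3Ls$. □

We now come to the main result.

**Theorem 2.** *Suppose that A2 holds, and let $\{x_k\}$ be generated by Algorithm 2. The residuals $\|G(x_k)\|$ are nonincreasing; denote their limit by $g_\infty$.*

*(a) Under A1, $\{x_k\}$ converges to a solution of (1.1). If A1 fails, then either $\{x_k\}$ is eventually constant, or $\|x_k\|\to\infty$ and $G(x_k)\to0$. In particular, $\{x_k\}$ converges unless $\inf_{\mathcal D}\|G\|$ is zero and unattained.*

*(b) For every pair $(\nu,R)$ such that (1.1) is $(\nu,R)$-solvable,*

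$$\theta g_\infty\le3\nu+\inf_{s>0}\left\{\omega_{3R}(s)+\frac{\nu R}{s}\right\}.$$

*(c) If $\mathcal D$ is bounded, $\nu>0$ and $\min_{\mathcal D}\|G\|\le\nu$, then $\theta g_\infty\le\inf_{s>0}\{\omega(s)+\nu\chi(s)\}$.*

*(d) Let $G$ be $L$-Lipschitz, let (1.1) be $(\nu,R)$-solvable, and let $\delta>0$. Then Algorithm 2 reaches*

$$\theta\|G(x_k)\|\le2\sqrt{LR\nu}+3\nu+\delta .$$

*If $\mathcal D$ is $r$-strongly convex, it also reaches*

$$\theta\|G(x_k)\|\le\tfrac32(Lr\nu^2)^{1/3}+\nu+\delta .$$

*In each case the number of evaluations is bounded independently of $n$, by a polynomial in $L,\nu,\delta,R$ (respectively $r$) and their reciprocals.*

*Proof.* By Lemma 1, every run in Step 1 is finite. Step 3 ensures $\theta\|G(x_k)\|\le\|G(\hat x_k)\|$.

Fix $\mu,\lambda>0$ and put $z=z_{\mu,\lambda}$. For $k\ge\max\{\mu,\lambda,1/\mu,1/\lambda\}$, the grid contains points

$$\mu'\in[\mu,(1+1/k)\mu],\qquad\lambda'\in[\lambda,(1+1/k)\lambda].$$

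Since $\|z-Pz\|\le\|z\|$, we have $\|H_{\mu',\lambda'}(z)\|\le(\mu+\lambda)\|z\|/k$. Apply (2.3) to $z$ and to the point returned by the run for $(\mu',\lambda')$. It shows that the corresponding candidate lies within

$$\epsilon_k=\frac{1+(1+\mu/\lambda)\|z\|}{k}$$

of $Pz$. By continuity,

$$\theta g_\infty\le\|G(Pz_{\mu,\lambda})\|\quad\text{for all }\mu,\lambda>0. \tag{3.4}$$

Part (b) follows from (3.4) and Lemma 3. For (c), use Lemma 4 with $\mu=(\nu+\lambda\Delta)\chi(s)/s$ and let $\lambda\to0$.

To prove (a), suppose first that A1 holds. In (b), fix $R$, let $\nu\to0$, and then let $s\to0$. This gives $g_\infty=0$. If only finitely many candidates are accepted, the sequence is therefore eventually equal to a solution.

Otherwise, let $u$ be the point of least norm in $\mathcal D_*$. It is unique because the zero set of a continuous monotone map on $\mathbb R^n$ is closed and convex. Lemma 2 and (2.3) give $\|\hat x_k\|\le\|u\|+1/k$, so $\limsup\|x_k\|\le\|u\|$. Every cluster point is thus a solution of norm at most $\|u\|$. Hence $x_k\to u$.

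Now suppose that A1 fails. If infinitely many candidates are accepted, then $G(x_k)\to0$. A cluster point would solve (1.1), so $\|x_k\|\to\infty$. This proves (a).

For (d), Lipschitz continuity sharpens (3.4) to

$$\theta\|G(x_k)\|\le\|G(Pz_{\mu,\lambda})\|+L\epsilon_k .$$

For the first bound, use Lemma 3 with $s=\sqrt{\nu R/L}$, that is, $\mu=L$ and $\lambda=\nu/R$. For the second, take $s=s_1$ from (3.3), put $b=1+\sqrt{r/(2s_1)}$, and choose

$$\lambda=\frac{\delta}{2(2rb+2r+s_1)},\qquad\mu=\frac{(\nu+2r\lambda)b}{s_1}.$$

Lemma 4 then gives

$$\|G(Pz_{\mu,\lambda})\|\le Ls_1+\nu b+\frac\delta2=\frac32(Lr\nu^2)^{1/3}+\nu+\frac\delta2 .$$

In the second case the problem is also $(\nu,2r)$-solvable. So in both cases $\mu$, $\lambda$, their reciprocals and $\|z_{\mu,\lambda}\|$ are polynomially bounded in the stated data. Hence $L\epsilon_k\le\delta/2$ for a polynomially bounded $k$.

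Iteration $k$ makes $O(k^4)$ runs. Each has Lipschitz constant at most $L+4k$ and tolerance at least $k^{-2}$. By Lemma 3, its zero has norm at most $2R+\nu k$, with $R=2r$ in the second case. Lemma 1 now bounds the total cost by a polynomial that does not involve $n$. □

**Remark 2.** *The square root is caused by the constraint. If $\mathcal D=\mathbb R^n$, then $\|G(z_{\mu,\lambda})\|=\lambda\|z_{\mu,\lambda}\|\le\nu+2\lambda R$ by Lemma 3. Hence (3.4) gives $\theta g_\infty\le\inf\|G\|$, in line with [8, 9].*

## 4. Worst-case test problems and optimality

In place of numerical comparisons with particular methods, we compare the bounds with what any method can achieve. An *algorithm* may be randomized, knows $\mathcal D$ and all constants of the problem class, may evaluate $G$ anywhere in $\mathbb R^n$, and must return a point of $\mathcal D$. Only evaluations of $G$ are counted. Throughout this section, $n\ge2$.

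### 4.1. Lower bounds

Write $x=(\xi,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $B'_d$ be the ball of radius $d$ about $0$ in $\mathbb R^{n-1}$. We say that $\mathcal D$ has a *flat face of radius $R$* if

$$\{0\}\times B'_R\subseteq\mathcal D\subseteq\{\xi\le0\}.$$

After a rigid motion, and with a suitable starting point, half-spaces and the orthant $\mathbb R^n_+$ have such faces for every $R$.

**Theorem 3.** *Let $q\ge1$, and consider an algorithm that makes at most $T<q^{n-1}/2-1$ evaluations. In each case below there is a monotone $G$ for which, with probability greater than $1/2$, the returned point has residual at least $\epsilon$.*

*(a) The set $\mathcal D$ has a flat face of radius $R$, and $0<\nu\le LR/3$. The map $G$ is $L$-Lipschitz, the problem is $(\nu,R)$-solvable, and*

$$\epsilon=\frac{2\sqrt{LR\nu}}q-3\nu .$$

*(b) The set $\mathcal D$ is a ball of radius $r$, and $0<\nu\le Lr/3$. The map $G$ is $L$-Lipschitz, $\min_{\mathcal D}\|G\|\le\nu$, and*

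$$\epsilon=\left(\frac2q-\frac12\right)(Lr\nu^2)^{1/3}-4\nu .$$

*(c) Here $q=2$, and $\mathcal D$ has a flat face of radius $R$. A continuous, increasing, concave function $\varphi$ with $\varphi(0)=0$ is given, and $0<\nu\le\varphi(R)$. The map satisfies $\|G(x)-G(x')\|\le\varphi(\|x-x'\|)$, the problem is $(\nu,R)$-solvable, and $\epsilon=\varphi(s_0)/8$, where $s_0\varphi(s_0)=\nu R$.*

*Proof.* In each case we construct maps $G_c$, indexed by $c\in B'_d$, a map $G_\infty$, and sets $S_c$ with three properties:

1. $G_c=G_\infty$ outside $S_c$.
2. $\|G_\infty\|\ge\epsilon$ on $\mathcal D$.
3. For $c$ uniform in $B'_d$, any fixed point belongs to $S_c$ with probability at most $q^{1-n}$.

These properties suffice. Fix the random choices of the algorithm and run it on $G_\infty$, for at most $T$ evaluations. With probability at least $1-(T+1)q^{1-n}>1/2$, its evaluation points and its output all avoid $S_c$. In that event the run on $G_c$ is identical, and the output has residual at least $\epsilon$. Averaging over the random choices yields a suitable $c$.

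*Cases (a) and (b).* Suppose that $\{-h\}\times B'_d\subseteq\mathcal D\subseteq\{\xi\le0\}$, with $h\geq0$ and $\nu<Ld/2$. Put

$$\lambda=\nu/d,\qquad\ell=L-2\lambda,\qquad\beta=2\sqrt{\ell\lambda},$$

and define

$$G_c(\xi,y)=\Big(\ell(\xi+h)-\beta\min\{d/q,\|y-c\|\},\ \ \lambda y\Big).$$

For two points $x=(\xi,y)$ and $x'=(\xi',y')$, put $A=|\xi-\xi'|$ and $Y=\|y-y'\|$. Then

$$(G_c(x)-G_c(x'))^T(x-x')\ge\ell A^2-\beta AY+\lambda Y^2=(\sqrt\ell A-\sqrt\lambda Y)^2\ge0,$$

and

$$\|G_c(x)-G_c(x')\|^2\le(\ell A+\beta Y)^2+\lambda^2Y^2\le(\ell^2+\beta^2+\lambda^2)\|x-x'\|^2\le L^2\|x-x'\|^2 .$$

So $G_c$ is monotone and $L$-Lipschitz. At the feasible point $(-h,c)$, its residual is $\lambda\|c\|\le\nu$.

Let $S_c=\{(\xi,y):\|y-c\|<d/q\}$, and let $G_\infty$ be obtained by replacing the minimum with $d/q$. Property 1 is clear, and property 3 follows by comparing volumes. On $\mathcal D$ we have $\xi\le0$, so

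$$\|G_\infty\|\ge\frac{\beta d}q-\ell h\ge\frac{2\sqrt{Ld\nu-2\nu^2}}{q}-Lh\ge\frac{2\sqrt{Ld\nu}}q-3\nu-Lh. \tag{4.1}$$

The last step uses $\sqrt{Ld\nu-2\nu^2}\ge\sqrt{Ld\nu}-\sqrt2\,\nu$.

For (a), take $h=0$ and $d=R$. For (b), centre the ball at $(-r,0)$ and take

$$d=(\nu r^2/L)^{1/3},\qquad h=r-\sqrt{r^2-d^2}\le\frac{d^2}{2r}+\frac{d^4}{2r^3}.$$

The hypothesis $\nu\le Lr/3$ gives $d\le r$ and $\nu<Ld/2$. Moreover,

$$\sqrt{Ld\nu}=(Lr\nu^2)^{1/3},\qquad Lh\le\tfrac12(Lr\nu^2)^{1/3}+\tfrac12\nu .$$

Thus (4.1) gives property 2 in both cases.

*Case (c).* Put $E=\varphi(s_0)$. The hypothesis gives $s_0\le R$ and $\nu\le E$. Take $d=R$ and

$$\ell=\frac E{8s_0},\qquad\lambda=\frac\nu{8R},\qquad\beta=2\sqrt{\ell\lambda}=\frac E{4R}\le2\ell .$$

Let $\Pi$ be the projection onto $B'_R$, and let $\psi$ be the projection of $\mathbb R$ onto $[-s_0,0]$. Define

$$G_c(\xi,y)=\Big(\ell\,\psi\big(\xi-\tfrac\beta\ell\min\{R/2,\|\Pi y-c\|\}\big),\ \ \lambda\Pi y\Big).$$

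The difference quotients of $\psi$ lie in $[0,1]$. Hence the first component contributes at least

$$-\frac{\beta^2}{4\ell}\|\Pi y-\Pi y'\|^2=-\lambda\|\Pi y-\Pi y'\|^2$$

to the monotonicity inequality. The second component contributes at least $\lambda\|\Pi y-\Pi y'\|^2$. So $G_c$ is monotone. For points at distance $t$, its values differ by at most

$$3\ell\min\{t,s_0\}+\lambda\min\{t,2R\}\le\tfrac58E\min\{t/s_0,1\}\le\varphi(t),$$

by concavity. Also $\|G_c(0,c)\|\le\nu$.

Take $S_c=\{(\xi,y):\|\Pi y-c\|<R/2\}$, and define $G_\infty$ by replacing the minimum with $R/2$. Properties 1 and 3 hold as before. Since $\beta R/(2\ell)=s_0$, the first component of $G_\infty$ equals $-\ell s_0=-E/8$ on $\mathcal D$. This is property 2. □

Taking $q$ close to $1$ in (a) and (b) shows that the constants $2$ and $\frac32$ in Theorem 2(d) are exact as $\nu\to0$. Any smaller constant costs exponentially many evaluations in $n$. In the setting of (c), Theorem 2(b) with $s=s_0$ gives $\theta g_\infty\le5\varphi(s_0)$, so it is sharp up to an absolute factor.

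### 4.2. A matching upper bound

The count $q^{n-1}$ in Theorem 3(a) is attained by varying the anchor in (2.1). The first step shows that it is enough to search near a sphere.

Suppose that $G$ is monotone and $L$-Lipschitz, and that (1.1) is $(\nu,R)$-solvable with $\nu\le LR$. In this subsection, $P$ is the projection onto $K=\mathcal D\cap B_R$, and $Q=I-P$. We fix $\mu=L$ and $\lambda=\nu/R\le L$, and denote by $z(a)$ the zero of (2.1) with anchor $a$.

**Lemma 5.** *There is a point $a^\circ$ with $\|a^\circ\|=2R$ and the following property. If $q\ge1$, $\|a\|\le2R$ and $\|a-a^\circ\|\le2R/q$, then $\|z(a)\|\le5R$ and*

$$\|G(Pz(a))\|\le\frac{2\sqrt{LR\nu}}q+13\nu .$$

*Proof.* Define the continuous map

$$\mathcal A(z)=z+\frac{G(z)+LQz}{\lambda}.$$

Then $z=z(a)$ exactly when $\mathcal A(z)=a$. Choose $u\in K$ with $\|G(u)\|\le\nu$. Since $Qu=0$, we have $\|\mathcal A(u)\|\le2R$.

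Let $v$ be a point of $K$ farthest from $u$, and choose a unit vector $e$ with $v-u=\|v-u\|e$. Then $e$ is an outer normal to $K$ at $v$. Put $\hat z=v+(3\nu/L)e$, so that $LQ\hat z=3\nu e$. Because $0\in K$, we have $e^T\hat z\ge0$. Because $\hat z-u$ is a positive multiple of $e$, monotonicity gives $e^TG(\hat z)\ge e^TG(u)\ge-\nu$. Therefore

$$e^T\mathcal A(\hat z)\ge2\nu/\lambda=2R .$$

By continuity, some point $z^\circ$ of the segment $[u,\hat z]$ has $\|\mathcal A(z^\circ)\|=2R$. Set $a^\circ=\mathcal A(z^\circ)$. The distance to $K$ is convex, so $\|Qz^\circ\|\le3\nu/L$.

Now let $z=z(a)$. Subtract the equations for $z$ and $z^\circ$, and take the inner product with $z-z^\circ$. By A2 and (2.2),

$$L\|Qz-Qz^\circ\|^2\le\lambda\|a-a^\circ\|\,\|z-z^\circ\|-\lambda\|z-z^\circ\|^2\le\frac\lambda4\|a-a^\circ\|^2\le\frac{\nu R}{q^2}.$$

Consequently,

$$t=\|Qz\|\le\frac{3\nu}L+\frac1q\sqrt{\frac{\nu R}L}\le4R .$$

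Thus $\|z\|\le5R$ and $\lambda\|z-a\|\le7\nu$. Inequality (3.2), applied with $K$ in place of $\mathcal D$, gives $\|G(Pz)\|\le2Lt+7\nu$, which is the claim. □

**Theorem 4.** *Let $G$ be monotone and $L$-Lipschitz, and let (1.1) be $(\nu,R)$-solvable with $\nu\le LR$. Given $L,R,\nu$ and $q\ge1$, a randomized algorithm uses*

$$O\big(n^3q^{n-1}\log(2+LR/\nu)\big)$$

*evaluations and, with probability greater than $1/2$, returns $x\in\mathcal D$ with*

$$\|G(x)\|\le\frac{2\sqrt{LR\nu}}q+14\nu .$$

*Proof.* Draw $\lceil2nq^{n-1}\rceil$ independent uniform unit vectors $e$, and use the anchors $a=2R\sqrt{1-q^{-2}}\,e$. Call an anchor *good* if $e^Ta^\circ\ge2R\sqrt{1-q^{-2}}$. Expanding the square shows that a good anchor satisfies $\|a-a^\circ\|\le2R/q$.

The good vectors $e$ form a spherical cap that projects onto an $(n-1)$-dimensional ball of radius $1/q$. Let $V_m$ be the volume of the unit ball of $\mathbb R^m$. The cap has area at least $V_{n-1}q^{1-n}$, while the sphere has area $nV_n\le2nV_{n-1}$. So each anchor is good with probability at least $q^{1-n}/(2n)$. With probability at least $1-\exp(-1)>1/2$, some anchor is good.

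For each anchor, apply the central-cut ellipsoid method to $H$, as in [18], starting from $B_{6R}$. At a centre $y$, stop if $H(y)=0$, and otherwise keep the half-space $H(y)^T(y-w)\ge0$. Each step multiplies the volume by at most $\exp(-1/(2n+2))$ [19].

Consider a good anchor, and put $z=z(a)$ and $\delta=\nu/L$. The ball $U$ of radius $\delta\lambda/(3L)$ about $z$ lies in $B_{6R}$. The map $H$ is $3L$-Lipschitz. If $\|y-z\|>\delta$ and $w\in U$, then

$$H(y)^T(y-w)\ge\lambda\|y-z\|^2-\lambda\delta\|y-z\|>0 .$$

Hence $U$ is retained until some centre comes within $\delta$ of $z$. The ratio of the radii of $B_{6R}$ and $U$ is $18(LR/\nu)^2$. Such a centre therefore appears within $O(n^2\log(2+LR/\nu))$ steps. By Lemma 5, its projection has residual at most $2\sqrt{LR\nu}/q+13\nu+L\delta$.

Run this many steps for every anchor, evaluate $G$ at the projection of each centre, and return the best projection. □

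**Remark 3.** *Theorems 3(a) and 4 agree in the base $q$ and in the exponent $n-1$. They differ by the additive term $17\nu$ in the residual and by a factor $O(n^3\log(2+LR/\nu))$ in the count.*

## 5. Conclusions

Solvability can be removed from the convergence theorem of [1] by applying the IHCGPB iteration to penalized equations. For a continuous monotone map, the resulting iterates converge unless the infimum of the residual is zero and unattained, and they find a solution whenever there is one. For Lipschitz maps and small $\nu$, the residual that can be guaranteed efficiently has leading term $2\sqrt{LR\nu}$ on sets with a flat face and $\frac32(Lr\nu^2)^{1/3}$ on balls. On sets with a flat face, reducing it by a further factor $q$ costs about $q^{n-1}$ evaluations.

The optimality statements are worst-case results for these two geometries. Monotonicity is still assumed, the additive multiples of $\nu$ are not optimized, and no practical speed-up over [1] is claimed for solvable problems. The exact cost of going below the threshold on strongly convex sets remains open.
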